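\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\diff}{\mathrm{diff}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{The Price of Injecting Noise into a Deterministic Algorithm:\\ Tight Bounds for Differentially Private Selection and Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

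\begin{document}
\maketitle

\begin{abstract}
A standard way to make an algorithm differentially private is to choose a cut of its flow graph and add Gaussian or Laplace noise to the values that cross it. DeCarolis et al.\ compared four such ``configurations'' for the spectral learning of topic models. We determine what the best configuration can achieve, over all cuts of all deterministic flow graphs. For selection among $m$ candidates, the optimal worst-case error of a Gaussian configuration with privacy parameter $\Delta\le1$ is $\Theta(\sqrt{m/\ln m}/\Delta)$, whereas the exponential mechanism has error $O((\ln m)/\Delta)$. With Laplace noise the optimal error is $m/\Delta$, up to a factor $O(\ln m)$. The same factors of $m$ are the worst-case price of simulating a purely private algorithm with $m$ outputs. The cause is a general theorem: a Gaussian configuration that draws one sample from a distribution on $m$ points can publish an estimate of the whole distribution, with its privacy parameter multiplied by only $O(\sqrt{\ln m})$. In particular, to draw one faithful synthetic word from a topic on $d$ words, such a configuration needs $\Omega(\sqrt{d/\ln d})$ documents, although $O(\ln d)$ long documents suffice for another private algorithm.
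\end{abstract}

\section{Introduction}
Calibrating noise to sensitivity~\cite{dmns} is the basic method of differential privacy (DP). An algorithm with several steps offers several places to apply it. DeCarolis, Ram, Esmaeili, Wang and Huang~\cite{source} studied this choice for the spectral algorithm that learns Latent Dirichlet Allocation (LDA). They drew the algorithm as a flow graph and observed that noise on any cut between the input and the output protects the corpus. They called such a cut a \emph{configuration}, and compared the utility of four of them.

One computation has many flow graphs. Its intermediate values can be clipped, whitened, transformed nonlinearly or encoded redundantly before the noise is added. Whatever the graph and the cut, the result has the form
\begin{equation}\label{eq:flow}
D\ \xrightarrow{\ \text{deterministic steps}\ }\ h(D)\ \xrightarrow{\ \text{noise}\ }\ h(D)+Z\ \xrightarrow{\ \text{remaining steps}\ }\ g(h(D)+Z).
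\end{equation}
To find the best place for the noise, one must therefore optimize over all statistics $h$ and all post-processing maps $g$. We have two \textbf{goals}: \textbf{(1)} to describe the private algorithms that can be written in the form~\eqref{eq:flow}, and \textbf{(2)} to find how much utility the best configuration loses against an unrestricted private algorithm.

For \textbf{goal (1)}, we split $Z$ into a small part and a large part. An output with few bits is almost independent of the small part. An analyst who sees $h(D)$ with only the small part added can supply the large part herself, and so compute nearly the exact law of the output. Hence a configuration can only sample from distributions that can be privately estimated. This limits the number of different output laws it has, whatever the dimension of $h$.

For \textbf{goal (2)}, we study private selection. Counting output laws is not enough here, since $m$ point masses already contain a correct answer for every input. However, a private algorithm has to move gradually from one answer to another. Borsuk's theorem shows that it then passes through $e^{\Omega(m)}$ different laws. This argument takes place on a grid of score vectors. We transfer it to ordinary datasets, where $h$ may inspect individual records, with the Hales--Jewett theorem.

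\medskip
\noindent\textbf{Summary of Contributions}\\
\textbf{(1)} Every configuration that samples from a distribution yields a configuration that estimates it (Theorem~\ref{thm:release}). This remains true when the noise is calibrated to a private bound on local sensitivity, as in~\cite{source} (Proposition~\ref{prop:calibrated}).\\
\textbf{(2)} We bound the price of simulating any given $\epsilon$-DP algorithm, from above and from below, by the metric entropy of its output laws (Theorem~\ref{thm:each}). For Gaussian noise and $m$ outputs, the worst-case price is a factor $\Theta(\sqrt{m/\ln m})$ in the privacy parameter (Theorem~\ref{thm:simulation}).\\
\textbf{(3)} Our main result is that the optimal selection error of a Gaussian configuration is $\Theta(\sqrt{m/\ln m}/\Delta)$ (Theorem~\ref{thm:selection}). For Laplace noise it lies between $\Omega(m/(\Delta\ln m))$ and $O(m/\Delta)$. No deterministic preprocessing comes close to the logarithmic error of the exponential mechanism.\\
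\textbf{(4)} An exponential gap also appears in the number of documents needed to generate a word from a topic model (Corollary~\ref{cor:lda}).

\section{Related Work}
The exponential mechanism~\cite{mt} solves selection with error $O((\ln m)/\epsilon)$, and the logarithm is necessary even under approximate DP~\cite{su}. Steinke~\cite{steinke} asked whether Gaussian noise on \emph{adaptively} chosen low-sensitivity queries can match this. Leeman and Manurangsi~\cite{lm} matched it up to a factor $(\ln\ln m)^{O(1)}$. Their non-adaptive baseline, which perturbs every score, has error $\tilde O(\sqrt m)$. We show that this baseline is within a factor $O(\ln m)$ of the best fixed collection of queries.

Lower bounds polynomial in $m$ are known in the shuffle and pan-private models~\cite{cu}, where the statistic is assembled one record at a time. Asi et al.~\cite{asi} study selection through restricted federated interfaces. Noise addition is well understood for linear queries~\cite{ht,enu}, and Harrison and Manurangsi~\cite{hm} compare it with optimal mechanisms for partition selection. For an arbitrary nonlinear $h$, we know of no earlier lower bound on selection that is polynomial in $m$.

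Private sampling was studied in~\cite{rsss}. The unrestricted sampler in Corollary~\ref{cor:lda} is not new: it is the correlated voting method of~\cite{gkm,hotpate}. The corollary shows that its shared randomness cannot be replaced by a deterministic encoding.

Our proofs use several existing ideas. Splitting Laplace noise comes from gradual release~\cite{khp}. Theorem~\ref{thm:release} combines it with strong data processing, and is related to the Fisher information bounds for quantized samples in~\cite{bho}. Topological arguments have been used for list replicability~\cite{cmy,dpvv} and for the randomness complexity of DP~\cite{csv}. Those arguments show that some input has many likely outputs, which is no obstacle for a configuration. We count different output \emph{laws} instead. Lemma~\ref{lem:lift} adapts the partite lemma of Ne\v{s}et\v{r}il and R\"odl~\cite{nr}. The polynomial weights in Section~\ref{sec:configB} are those of~\cite{ab}.

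\section{Preliminaries and Notations}
A dataset $D\in\cX^N$ consists of $N$ records from a finite set $\cX$. We write $D\sim D'$ when two datasets differ in one record. An algorithm $\cA$ is $(\epsilon,\delta)$-DP if $\Pp[\cA(D)\in S]\le e^\epsilon\,\Pp[\cA(D')\in S]+\delta$ for all $D\sim D'$ and all events $S$. It is $\epsilon$-DP if this holds with $\delta=0$.

Throughout, $m\ge2$, and $\cS_m$ is the set of distributions on $[m]$. We write $\TV$, $\KL$ and $I$ for total variation distance, relative entropy and mutual information, with natural logarithms. For $\mathcal P\subseteq\cS_m$, the \emph{entropy} $H_\eta(\mathcal P)$ is the logarithm of the largest size of a subset with pairwise $\TV$ distances at least $\eta$. Every point of $\mathcal P$ is within $\eta$ of such a largest subset. The letters $c,C,m_0$ denote positive absolute constants. Appendix~\ref{app:facts} states the results that we quote.

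\begin{definition}[\textbf{Configuration}]\label{def:config}
A \emph{configuration with sensitivity $\Delta$} consists of a function $h:\cX^N\to\R^n$ with $\norm{h(D)-h(D')}\le\Delta$ for all $D\sim D'$, and a randomized map $g:\R^n\to[m]$. Its output is $g(h(D)+Z)$. In a \emph{Gaussian} configuration, the norm is $\ell_2$ and $Z\sim\mathcal N(0,I_n)$. In a \emph{Laplace} configuration, the norm is $\ell_1$ and the coordinates of $Z$ are independent with density $\frac12e^{-|z|}$.
\end{definition}

There is no limit on $n$ or on running time. A cut with several edges is covered by dividing each value by its noise level and concatenating. Correlated Gaussian noise is covered by a change of basis. The parameter $\Delta$ plays the role of $\epsilon$. Indeed, a Laplace configuration is $\Delta$-DP. A Gaussian configuration satisfies $(\Delta^2/2)$-zero-concentrated DP, as does every $\Delta$-DP algorithm~\cite{bs}. We treat both noises together by setting
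\[
\text{Gaussian: }\ \kappa(m)=\bar\kappa(m)=\sqrt{m/\ln m},
\qquad
\text{Laplace: }\ \kappa(m)=m/\ln m,\quad\bar\kappa(m)=m .
\]

\paragraph{Problem Statement}
A configuration \emph{simulates} an algorithm $\cA$ \emph{within $\eta$} if their output laws are within $\eta$ in $\TV$ on every dataset.

A \emph{selection problem} consists of scores $q_1,\dots,q_m:\cX^N\to\R$, each of which changes by at most $1$ between adjacent datasets. An algorithm has \emph{error} at most $\alpha$ if, on every $D$, its output $y$ satisfies $q_y(D)\ge\max_zq_z(D)-\alpha$ with probability at least $0.99$. In the \emph{keyword problem}, a record is the set of words in a document, so $\cX=\{0,1\}^m$, and $q_y(D)$ counts the documents that contain word $y$.

\section{Output Laws of an Algorithmic Flow}\label{sec:laws}
Fix $g$, and let $F(v)\in\cS_m$ be the law of $g(v+Z)$. The output law of a configuration on $D$ is $F(h(D))$.

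\begin{theorem}[Sampling implies estimation]\label{thm:release}
For every $g$ and $T\ge1$ there is a map $\hat g:\R^n\to\cS_m$ such that, for all $v\in\R^n$,
\[
\E\,\KL\big(\hat g(Tv+Z)\,\big\|\,F(v)\big)\le
\begin{cases}
(\ln m)/T^2&\text{for Gaussian noise,}\\
(\ln m)/T&\text{for Laplace noise.}
\end{cases}
\]
Thus the statistic $Th$, whose sensitivity is $T\Delta$, suffices to publish an estimate of the entire output law of $(h,g)$.
\end{theorem}

Estimating that law from independent outputs would take order $m$ runs. For a center $v_0$, put
\[
\cF_R=\{F(v):\norm{v-v_0}\le R\}.
\]
All output laws of a configuration lie in $\cF_{N\Delta}$, with $v_0=h(D_0)$ for any dataset $D_0$.

\begin{theorem}[Entropy of the output laws]\label{thm:entropy}
For all $n$, $g$, $v_0$, $R$ and $\eta\in(0,1]$,
\[
H_\eta(\cF_R)\le
\begin{cases}
2+4R^2\eta^{-2}\ln m&\text{for Gaussian noise,}\\
2+8R\,\eta^{-2}\ln m&\text{for Laplace noise.}
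\end{cases}
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:laws}.

\subsection{Data-dependent Noise Levels}
Three of the four configurations in~\cite{source} first release a private bound on a local sensitivity and then scale the noise to it. Theorem~\ref{thm:release} extends to this design.

A \emph{calibrated configuration} has deterministic statistics $u,f_1,\dots,f_J$ and scale functions $s_1,\dots,s_J$ with values in $(0,\infty]$. It releases $V=u(D)+\Lambda$ with unit Laplace noise $\Lambda$. It then releases $Y_j=f_j(D)+s_j(V)Z_j$ with independent standard Gaussian vectors $Z_j$, where an infinite scale means that $Y_j$ is withheld. Its output is $g(V,Y_1,\dots,Y_J)$. It has \emph{parameters} $(\epsilon_1,\Delta,\delta_1)$ if $u$ has $\ell_1$ sensitivity at most $\epsilon_1$ and, for each $D$,
\[
\Pp\Big[\max_{D'\sim D}\norm{f_j(D)-f_j(D')}_2\le\Delta\,s_j(V)\text{ for all }j\Big]\ge1-\delta_1 .
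\]
These are the conditions from which~\cite{source} derives approximate DP.

\begin{proposition}\label{prop:calibrated}
Suppose that a calibrated configuration has parameters $(\epsilon_1,\Delta,\delta_1)$ and output laws $P_D\in\cS_m$. For all $T\ge1$ and $\gamma\in(0,1)$, there is a calibrated configuration with parameters $(T^2\epsilon_1,T\Delta,\delta_1/\gamma)$ whose output is a distribution $\hat P$ with $\E\,\TV(\hat P,P_D)\le\sqrt{2\ln m}/T+J\gamma$ for every $D$.
\end{proposition}

See Appendix~\ref{app:calibrated} for the proof. The rest of the paper concerns Definition~\ref{def:config}.

\section{Optimal Configurations}\label{sec:optimal}
Our two constructions share an encoding of a positive probability vector $p$. Let $\Phi$ be the distribution function of one noise coordinate, and put
\[
\psi(t)=\Phi^{-1}\Big(\frac t{1+t}\Big),\qquad \psi(p)=(\psi(p_y))_y .
\]
The statistic consists of $12$ copies of $\psi(p)$. After the noise is added, $g$ finds the first copy with exactly one positive coordinate and outputs that coordinate. If there is no such copy, it outputs a fixed value.

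In one copy, $y$ is the only positive coordinate with probability $p_y\prod_z(1+p_z)^{-1}$. A copy therefore succeeds with probability at least $1/e$, and given success its output has law exactly $p$. So the output law is within $(1-1/e)^{12}<0.005$ of $p$.

\subsection{Config.\ A: Perturbation of Encoded Output Probabilities}
To simulate an $\epsilon$-DP algorithm $\cA$, encode the law of $\cA(D)$. An output of probability zero on one dataset has probability zero on all datasets, and we discard it.

\subsection{Config.\ B: Perturbation of Encoded Polynomial Weights}\label{sec:configB}
To solve selection, fix $\lambda>0$ and encode
\begin{equation}\label{eq:weights}
p_y=\Big(\frac{\lambda}{\tau-q_y(D)}\Big)^4,
\end{equation}
where $\tau>\max_yq_y(D)$ is the unique number for which these weights sum to $1$.

\subsection{Utility Guarantees}
The upper bounds below are proved in Appendix~\ref{app:upper}, and the lower bounds in Appendices~\ref{app:sampling} and~\ref{app:selection}. For an algorithm $\cA$, let $H_\eta(\cA)$ be the entropy of the set of its output laws.

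\begin{theorem}[Simulating a given algorithm]\label{thm:each}
Let $\cA:\cX^N\to[m]$ be $\epsilon$-DP, with $0<\epsilon\le1$, and let $0<\eta\le1/4$.
\begin{enumerate}
\item[(a)] Some Gaussian configuration with sensitivity $\epsilon\sqrt{2H_\eta(\cA)}/\eta$ simulates $\cA$ within $2\sqrt\eta$.
\item[(b)] Every Gaussian configuration that simulates $\cA$ within $\eta$ has
$\displaystyle\Delta^2\ge\frac{\eta^2\,(H_{3\eta}(\cA)-2)}{4N^2\ln m}$.
\end{enumerate}
\end{theorem}

At constant accuracy, the price $\Delta/\epsilon$ is thus the square root of the entropy, up to a factor $O(N\epsilon\sqrt{\ln m})$ and a change in the scale $\eta$.

\begin{theorem}[Worst-case price of simulation]\label{thm:simulation}
Let $0<\epsilon\le1$. Config.\ A simulates any $\epsilon$-DP algorithm with $m$ outputs within $0.005$, and has sensitivity $C\epsilon\,\bar\kappa(m)$. Conversely, let $m\ge m_0$ and $N=\lceil12/\epsilon\rceil$. Every configuration that simulates the $\epsilon$-DP exponential mechanism for the keyword problem within $0.1$ has $\Delta\ge c\,\epsilon\,\kappa(m)$.
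\end{theorem}

A selection algorithm does not have to reproduce any particular distribution. Our main theorem shows that this freedom does not remove the gap.

\begin{theorem}[Optimal selection error]\label{thm:selection}
For every selection problem with $m$ candidates and every $\Delta>0$, Config.\ B with a suitable $\lambda$ has sensitivity $\Delta$ and error at most $C\bar\kappa(m)/\Delta$. Conversely, let $m\ge m_0$ and $0<\Delta\le1$.
\begin{enumerate}
\item[(a)] There is a selection problem with $m$ candidates on which every configuration with sensitivity $\Delta$ has error at least $c\,\kappa(m)/\Delta$.
\item[(b)] For the keyword problem with $N\ge\kappa(m)/\Delta$, the same bound holds for every configuration whose statistic is a function of the counts $(q_y(D))_y$.
\item[(c)] For the keyword problem with $C\ln m\le N\le\min\{\Delta^{-2},\,c\,\kappa(m)/\Delta\}$, every configuration with sensitivity $\Delta$ has error greater than $N/16$.
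\end{enumerate}
In particular, the optimal worst-case error of Gaussian configurations is $\Theta(\sqrt{m/\ln m}/\Delta)$.
\end{theorem}

Part (a) places no restriction on $h$, but its $N$ and $\cX$ are very large. Parts (b) and (c) concern an explicit problem. The restriction in (b) is the analogue of the flow graph in~\cite{source}, where all later nodes are computed from the empirical moments. Some upper bound on $\Delta$ is needed: for Gaussian noise and $\Delta\ge C\sqrt{\ln m}$, a multiple of the indicator vector of a best candidate gives error zero.

We now return to topic models. In LDA with one topic $\mu\in\cS_d$, each of $N$ documents consists of $L$ independent words drawn from $\mu$. Call an algorithm that outputs a word \emph{faithful} if, for every $\mu$, with probability at least $0.9$ over the corpus, its output law given the corpus is within $0.1$ of $\mu$.

\begin{corollary}[Synthetic words]\label{cor:lda}
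There is a faithful $\epsilon$-DP algorithm whenever $L\ge Cd$ and $N\ge4\ln(20d)/\epsilon$. For $d\ge m_0$ and every $L$, a faithful configuration with sensitivity $\Delta$ needs $N\ge c\,\kappa(d)/\Delta$.
\end{corollary}

\subsection{Comparison of Configurations}
\begin{remark}[\textbf{Config.\ B vs.\ noise on the scores}]
Adding Gaussian noise to all $m$ scores and reporting the largest has worst-case error $\Theta(\sqrt{m\ln m}/\Delta)$. Config.\ B improves on this by a factor of order $\ln m$, and no configuration improves on it by more.
\end{remark}

\begin{remark}[\textbf{Deterministic vs.\ randomized flow graphs}]\label{rem:seeds}
Suppose that $h$ is drawn at random from a fixed list of $K$ statistics, each with sensitivity $\Delta\le1$, and that $g$ is told the choice. Theorem~\ref{thm:selection}(a,b) then holds with $\kappa(m)$ replaced by $\kappa(m)/\sqrt K$ for Gaussian noise and by $\kappa(m)/K$ for Laplace noise, provided that this quantity exceeds $C$ (Appendix~\ref{app:finish}). Error $(\ln m)^{O(1)}/\Delta$ therefore requires $\log_2m-O(\ln\ln m)$ random bits \emph{before} the cut.
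\end{remark}

\begin{remark}[\textbf{Estimation vs.\ sampling}]
These gaps concern tasks whose answer is much shorter than the object that determines it, such as one word from a topic. They do not show that configurations are poor estimators of the whole topic matrix, which is the task in~\cite{source}.
\end{remark}

\section{Conclusion}
We have bounded what Gaussian or Laplace noise can achieve at a single cut of a deterministic computation. Such an algorithm cannot sample from a distribution much more cheaply than it can estimate it. For selection and for simulation this costs a factor polynomial in the number of outputs, and for Gaussian noise we have found that factor up to a constant.

Two questions remain open. Our Laplace bounds differ by a factor $\ln m$. We also do not know whether the keyword problem itself has error polynomial in $m$ when $\Delta$ is constant and $h$ may inspect individual documents.

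\begin{thebibliography}{99}
\bibitem{asi} H.~Asi, V.~Feldman, J.~Nelson, H.~L.~Nguyen, K.~Talwar, and S.~Zhou. Complexity of differentially private selection via federated APIs. arXiv:2610.38789, 2026.
\bibitem{ab} J.-Y.~Audibert and S.~Bubeck. Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.
\bibitem{bgl} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{bho} L.~P.~Barnes, Y.~Han, and A.~\"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{JMLR}, 21, 2020.
\bibitem{bs} M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.
\bibitem{csv} C.~Canonne, F.~E.~Su, and S.~Vadhan. The randomness complexity of differential privacy. In \emph{ITCS}, 2025.
\bibitem{cmy} Z.~Chase, S.~Moran, and A.~Yehudayoff. Stability and replicability in learning. In \emph{FOCS}, 2023.
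\bibitem{cu} A.~Cheu and J.~Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. In \emph{STOC}, 2021.
\bibitem{hotpate} E.~Cohen, B.~Cohen-Wang, X.~Lyu, J.~Nelson, T.~Sarl\'os, and U.~Stemmer. Hot PATE: Private aggregation of distributions for diverse tasks. arXiv:2312.02132.
\bibitem{source} C.~DeCarolis, M.~Ram, S.~A.~Esmaeili, Y.-X.~Wang, and F.~Huang. An end-to-end differentially private latent Dirichlet allocation using a spectral algorithm. arXiv:1805.10341.
\bibitem{deimling} K.~Deimling. \emph{Nonlinear Functional Analysis}. Springer, 1985.
\bibitem{dpvv} P.~Dixon, A.~Pavan, J.~Vander Woude, and N.~V.~Vinodchandran. List and certificate complexities in replicable learning. In \emph{NeurIPS}, 2023.
\bibitem{dmns} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem{enu} A.~Edmonds, A.~Nikolov, and J.~Ullman. The power of factorization mechanisms in local and central differential privacy. In \emph{STOC}, 2020.
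\bibitem{gkm} B.~Ghazi, R.~Kumar, and P.~Manurangsi. User-level differentially private learning via correlated sampling. In \emph{NeurIPS}, 2021.
\bibitem{gross} L.~Gross. Logarithmic Sobolev inequalities. \emph{Amer.\ J.\ Math.}, 97, 1975.
\bibitem{hj} A.~W.~Hales and R.~I.~Jewett. Regularity and positional games. \emph{Trans.\ Amer.\ Math.\ Soc.}, 106, 1963.
\bibitem{ht} M.~Hardt and K.~Talwar. On the geometry of differential privacy. In \emph{STOC}, 2010.
\bibitem{hm} C.~Harrison and P.~Manurangsi. Optimal partition selection with R\'enyi differential privacy. arXiv:2603.09167, 2026.
\bibitem{kt} J.~Kleinberg and \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. \emph{J.\ ACM}, 49, 2002.
\bibitem{khp} F.~Koufogiannis, S.~Han, and G.~J.~Pappas. Gradual release of sensitive data under differential privacy. \emph{J.\ Privacy and Confidentiality}, 7(2), 2016.
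\bibitem{lm} E.~Leeman and P.~Manurangsi. Nearly-optimal private selection via Gaussian mechanism. arXiv:2511.06871, 2025.
\bibitem{mt} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.
\bibitem{nr} J.~Ne\v{s}et\v{r}il and V.~R\"odl. The partite construction and Ramsey set systems. \emph{Discrete Math.}, 75, 1989.
\bibitem{rsss} S.~Raskhodnikova, S.~Sivakumar, A.~Smith, and M.~Swanberg. Differentially private sampling from distributions. In \emph{NeurIPS}, 2021.
\bibitem{steinke} T.~Steinke. Open problem: Selection via low-sensitivity queries. \url{https://differentialprivacy.org/open-problem-selection/}, 2025.
\bibitem{su} T.~Steinke and J.~Ullman. Tight lower bounds for differentially private selection. In \emph{FOCS}, 2017.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\Large\textbf{Appendix}}\end{center}

\section{Proofs on Output Laws}\label{app:laws}
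\subsection{Proof for Theorem~\ref{thm:release}}
Write $Z=W+\xi$, where $W$ has the law of $Z/T$ and $\xi$ is independent of $W$. For Gaussian noise, take $\xi\sim\mathcal N(0,(1-T^{-2})I_n)$. For Laplace noise, let the coordinates of $\xi$ be independent, equal to $0$ with probability $T^{-2}$ and unit Laplace otherwise. The sum has the right law because the characteristic functions satisfy
\[
\frac1{1+t^2/T^2}\Big(\frac1{T^2}+\frac{1-T^{-2}}{1+t^2}\Big)=\frac1{1+t^2}.
\]

\begin{lemma}\label{lem:sdpi}
Let $U\in[m]$ be conditionally independent of $W$ given $Z$. Then $I(U;W)\le(\ln m)/T^2$ for Gaussian noise, and $I(U;W)\le(\ln m)/T$ for Laplace noise.
\end{lemma}
\begin{proof}
Note that $I(U;Z)\le\ln m$.

\emph{Gaussian noise.} Given $Z$, the vector $TW$ has law $\mathcal N(Z/T,(1-T^{-2})I_n)$. Apply Fact~\ref{fact:ou} with $\rho=1/T$ to the law of $Z$ given $U=y$, and average over $y$. This gives $I(U;W)\le I(U;Z)/T^2$.

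\emph{Laplace noise.} Given $Z$, the coordinates of $W$ are independent. The absolutely continuous part of the law of $W_i$ given $Z_i=z$ has density
\[
(1-T^{-2})\,\frac T2\,e^{-T|w|+|z|-|z-w|}\ \ge\ (1-T^{-2})\,\frac T2\,e^{-(T+1)|w|}.
\]
The right side does not depend on $z$, and its integral is $1-1/T$. So $W$ can be generated as follows. Independently of $(Z,U)$, put each index into a set $S$ with probability $1/T$. For $i\notin S$, draw $W_i$ from a fixed law. For $i\in S$, draw it from a law that depends on $Z_i$. Data processing gives $I(U;W)\le I(U;Z_S\mid S)$.

The coordinates of $Z$ are independent, so for a fixed set $S$,
\[
I(U;Z_S)=\sum_{i\in S}I(U,Z_{S\cap[i-1]};Z_i)\le\sum_{i\in S}I(U,Z_{[i-1]};Z_i)=\sum_{i\in S}I(U;Z_i\mid Z_{[i-1]}).
\]
The average of the last sum over $S$ is $I(U;Z)/T$.
\end{proof}

Let $\hat g(x)$ be the law of $g(x/T+\xi)$. This map does not depend on $v$. The variable $U=g(v+W+\xi)$ has law $F(v)$, and its law given $W$ is $\hat g(Tv+TW)$. Since $TW$ has the law of $Z$,
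\[
\E\,\KL\big(\hat g(Tv+Z)\,\|\,F(v)\big)=I(U;W).
\]
Lemma~\ref{lem:sdpi} completes the proof.\qed

\subsection{Proof for Theorem~\ref{thm:entropy}}
Let $F(v_1),\dots,F(v_M)$ be $\eta$-separated, with $\norm{v_j-v_0}\le R$. Take $T^2=4\eta^{-2}\ln m$ for Gaussian noise, and $T=4\eta^{-2}\ln m$ for Laplace noise. Draw $j$ uniformly from $[M]$ and put $Y=Tv_j+Z$.

Theorem~\ref{thm:release} and Pinsker's inequality give $\E\,\TV(\hat g(Y),F(v_j))^2\le\eta^2/8$. With probability at least $1/2$ this distance is below $\eta/2$, and then the point of the separated set nearest to $\hat g(Y)$ identifies $j$. Fano's inequality gives $\ln M\le2I(j;Y)+2\ln2$. Finally,
\[
I(j;Y)\le\max_j\KL(Tv_j+Z\,\|\,Tv_0+Z).
\]
The right side is at most $T^2R^2/2$ for Gaussian noise and at most $TR$ for Laplace noise.\qed

\subsection{Proof for Proposition~\ref{prop:calibrated}}\label{app:calibrated}
\emph{The new configuration.} Split $\Lambda=W+\xi$ as above, with $T^2$ in place of $T$. Release $V'=u(D)+W$. After rescaling, this is unit Laplace noise on a statistic of sensitivity $T^2\epsilon_1$. Put $V=V'+\xi$ and
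\[
t_j=\inf\{t:\Pp[s_j(V)\le t\mid V']\ge\gamma\}\in(0,\infty],
\]
which is a function of $V'$ alone. Release $Y_j'=f_j(D)+(t_j/T)Z_j'$, with fresh standard Gaussian vectors $Z'_j$.

Suppose that the local sensitivity of some $f_j$ exceeds $\Delta t_j$. Given $V'$, it then exceeds $\Delta s_j(V)$ with probability at least $\gamma$. Hence the first event has probability at most $\delta_1/\gamma$, and the parameters are as claimed.

From these releases one can draw $V$, and then add Gaussian noise to each $Y'_j$ to raise its scale to $\bar s_j=\max\{s_j(V),t_j\}$. Let $U$ be the result of applying $g$ to these values. Output the law $\hat P$ of $U$ given the releases.

\emph{Accuracy.} Fix $D$. Given $(V,V')$, the normalized noise that $g$ sees in block $j$ has correlation $t_j/(T\bar s_j)\le1/T$ with $Z_j'$, and $g$ ignores blocks of infinite scale. A Gaussian channel with correlation at most $1/T$ factors through the one with correlation $1/T$. Since $Z'$ is independent of $(V,V')$, Lemma~\ref{lem:sdpi} gives
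\[
I(U;Z'\mid V')\le I(U;Z'\mid V,V')\le(\ln m)/T^2 .
\]
By Pinsker's inequality, $\hat P$ is within $\sqrt{(\ln m)/2}/T$ of the law of $U$ given $V'$, in expectation.

Let $U_0$ be the output of the original configuration run with the same $V$. Given $V'$, the laws of $U$ and $U_0$ differ by at most $\sum_j\Pp[s_j(V)<t_j\mid V']\le J\gamma$. The Laplace case of Lemma~\ref{lem:sdpi} gives $I(U_0;V')\le(\ln m)/T^2$. So the law of $U_0$ given $V'$ is within $\sqrt{(\ln m)/2}/T$ of $P_D$, in expectation. Adding the three distances proves the claim.\qed

\section{Sensitivity Proofs}\label{app:upper}
\begin{lemma}[Sensitivity of the encoding]\label{lem:encode}
Let $s\in\{0,1/4\}$. Let $p(t)$, $0\le t\le1$, be a continuously differentiable path of positive probability vectors with at most $m$ coordinates. If $|\frac{d}{dt}\ln p_y|\le b\,p_y^s$ for all $y$ and $t$, then
\[
\norm{\psi(p(1))-\psi(p(0))}\le C\,b\,m^{-s}\,\bar\kappa(m).
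\]
\end{lemma}
\begin{proof}
We bound the speed of the path $\psi(p(t))$. For Laplace noise, $\psi(x)=\ln(2x/(1+x))$ on $(0,1]$, so $0<x\psi'(x)\le1$. The $\ell_1$ speed is at most $b\sum_yp_y^s\le b\,m^{1-s}$.

For Gaussian noise, let $\varphi$ be the normal density and put $z=-\psi(x)\ge0$. The standard bounds on Mills' ratio give $1/(1+z)\le\Phi(-z)/\varphi(z)\le2/(1+z)$. Thus $x\ge\Phi(-z)\ge\varphi(z)/(1+z)$, which implies $\ln(e/x)\le2(1+z)^2$. Therefore
\[
x\psi'(x)=\frac{\Phi(-z)}{(1+x)\varphi(z)}\le\frac2{1+z}\le\sqrt{\frac8{\ln(e/x)}} .
\]
The squared $\ell_2$ speed is at most $8b^2\sum_yp_y^{2s}/\ln(e/p_y)$. The terms with $p_y\le m^{-1/2}$ contribute at most $2m^{1-2s}/\ln m$ to the sum. There are at most $\sqrt m$ other terms, and by concavity they contribute at most $m^{(1-2s)/2}\le Cm^{1-2s}/\ln m$.
\end{proof}

\paragraph{Upper bound in Theorem~\ref{thm:simulation}.}
For $D\sim D'$, interpolate linearly between the laws of $\cA(D)$ and $\cA(D')$. Privacy gives $|\frac d{dt}\ln p_y|\le e^\epsilon-1\le2\epsilon$. Apply Lemma~\ref{lem:encode} with $s=0$. The $12$ copies change only the constant.\qed

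\paragraph{Upper bound in Theorem~\ref{thm:selection}.}
For $D\sim D'$, interpolate linearly between the two score vectors, and define $p(t)$ by~\eqref{eq:weights}. By the implicit function theorem, $\tau$ is smooth in $t$, and $\dot\tau$ is a convex combination of the $\dot q_y\in[-1,1]$. Hence
\[
\Big|\frac d{dt}\ln p_y\Big|=\frac{4\,|\dot\tau-\dot q_y|}{\tau-q_y}\le\frac8\lambda\,p_y^{1/4}.
\]
By Lemma~\ref{lem:encode}, the choice $\lambda=Cm^{-1/4}\bar\kappa(m)/\Delta$ gives sensitivity $\Delta$. Put $\alpha=\lambda(200m)^{1/4}=O(\bar\kappa(m)/\Delta)$. The candidates that are more than $\alpha$ below the maximum have total weight at most $m(\lambda/\alpha)^4=0.005$. The decoder adds at most $0.005$ to the failure probability.\qed

\paragraph{Proof for Theorem~\ref{thm:each}(a).}
Let $P_D$ be the law of $\cA(D)$. Let $Q_1,\dots,Q_M$ be a largest $\eta$-separated set of these laws. If $M=1$, output a sample from $Q_1$. Otherwise put $A=\sqrt{2\ln M}/\eta$ and $h(D)=A\sqrt{P_D}$, with the root taken coordinatewise. The sensitivity is at most $A(e^{\epsilon/2}-1)\le A\epsilon$. Let $\hat Q$ minimize $\norm{h(D)+Z-A\sqrt{Q_j}}_2$ over the $Q_j$, and output a sample from $\hat Q$.

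Some $Q_*$ in the set satisfies $\norm{\sqrt{Q_*}-\sqrt{P_D}}_2^2\le2\TV(Q_*,P_D)\le2\eta$. Comparing $\hat Q$ with $Q_*$ gives
\[
\E\,\norm{\hat Q^{1/2}-P_D^{1/2}}_2^2\le2\eta+\frac2A\,\E\langle Z,\hat Q^{1/2}-Q_*^{1/2}\rangle\le2\eta+\frac2A\sqrt{2\ln M}=4\eta .
\]
Since $\TV(P,Q)\le\norm{\sqrt P-\sqrt Q}_2$, the output law is within $2\sqrt\eta$ of $P_D$.\qed

\section{Utility Proofs for Sampling}\label{app:sampling}
\paragraph{Proof for Theorem~\ref{thm:each}(b).}
Take datasets on which the laws of $\cA$ are $3\eta$-separated. The laws of the configuration on these datasets are $\eta$-separated and lie in $\cF_{N\Delta}$. Apply Theorem~\ref{thm:entropy}.\qed

\medskip
The next two proofs use one family of sets. Form $k=\lfloor m/2\rfloor$ disjoint pairs in $[m]$. By the Gilbert--Varshamov bound, there are at least $e^{k/8}$ sets $S$, each consisting of one element from every pair, such that any two differ in at least $k/4$ pairs. The uniform distributions $U_S$ on these sets are $1/4$-separated.

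\paragraph{Lower bound in Theorem~\ref{thm:simulation}.}
The exponential mechanism outputs $y$ with probability proportional to $e^{\epsilon q_y(D)/2}$. If all $N$ records equal $S$, its law is within $2e^{-6}<0.005$ of $U_S$. The laws of the configuration on these datasets are therefore $0.04$-separated, and $H_{0.04}(\cF_{N\Delta})\ge k/8$. Theorem~\ref{thm:entropy} gives $N\Delta\ge c\,\kappa(m)$ for $m\ge m_0$. Finally, $N\le13/\epsilon$.\qed

\paragraph{Proof for Corollary~\ref{cor:lda}.}
Take $m=d$. For each topic $U_S$, a faithful configuration has an output law within $0.1$ of $U_S$ on at least one corpus. These laws are $0.05$-separated and lie in $\cF_{N\Delta}$. Theorem~\ref{thm:entropy} gives the lower bound.

For the upper bound, let $p_i$ be the empirical word distribution of document $i$. Draw the map $\sigma$ of Fact~\ref{fact:correlated}, and let document $i$ vote for $\sigma(p_i)$. Run the exponential mechanism on the vote counts. This is $\epsilon$-DP for each fixed $\sigma$, and hence $\epsilon$-DP.

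Let $L\ge10^6d$. Since $\E\,\TV(p_i,\mu)\le\frac12\sqrt{d/L}$, the average of $\TV(p_i,\mu)$ over $i$ is at most $0.005$ with probability at least $0.9$. Fix such a corpus. The expected fraction of votes that differ from $\sigma(\mu)$ is at most $0.01$. So with probability at least $0.96$, the word $\sigma(\mu)$ receives at least $3N/4$ votes. In that case it is output except with probability $de^{-\epsilon N/4}\le0.05$. Since $\sigma(\mu)$ has law $\mu$, the output law is within $0.09$ of $\mu$.\qed

\section{Utility Proofs for Selection}\label{app:selection}
\subsection{Continuous Selection Needs Many Output Laws}
Let $\mathcal V=\{x\in\R^m:\sum_yx_y=0\}$ and $B=\{x\in\mathcal V:\norm x_\infty\le1\}$, and let $\partial B$ be the boundary of $B$ in $\mathcal V$. Every $x\in\partial B$ satisfies $\max_yx_y-\min_yx_y\ge1$.

\begin{lemma}\label{lem:topology}
There is an absolute constant $c_1\in(0,1]$ with the following property for $m\ge m_0$. Let $G:B\to\cS_m$ be continuous, with $\TV(G(x),G(-x))\ge0.97$ on $\partial B$. If every $G(x)$ is within $0.42$ of a member of $\cF_R$, then $R\ge c_1\kappa(m)$.
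\end{lemma}
\begin{proof}
Give $\mathcal V$ the norm $\frac12\norm\cdot_1$. The map $\Psi(x)=G(x)-G(-x)$ from $B$ to $\mathcal V$ is continuous and odd, and has norm at least $0.97$ on $\partial B$. By Fact~\ref{fact:borsuk}, its image contains the open ball of radius $0.97$.

Let $Q_1,\dots,Q_M$ be a largest $0.02$-separated subset of $\cF_R$. Every $G(x)$ is within $0.44$ of some $Q_i$. So the image of $\Psi$ is covered by the $M^2$ balls of radius $0.88$ centered at the points $Q_i-Q_j\in\mathcal V$. Comparing volumes gives $M^2\ge(0.97/0.88)^{m-1}$. Thus $H_{0.02}(\cF_R)\ge\frac12(m-1)\ln1.1$, and Theorem~\ref{thm:entropy} gives the claim.
\end{proof}

\subsection{The Grid of Score Vectors}
For an integer $a$, let $\Gamma=\{-a,\dots,a\}^m$. Join two points of $\Gamma$ by an edge if their $\ell_\infty$ distance is $1$, and let $E$ be the set of edges.

\begin{lemma}\label{lem:grid}
Let $m\ge m_0$ and $a>8$. Suppose that distributions $(P_q)_{q\in\Gamma}$ satisfy:
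\begin{enumerate}
\item[(i)] $P_q$ gives mass at least $0.99$ to $\{y:q_y\ge\max_zq_z-a/4\}$;
\item[(ii)] $\TV(P_q,P_{q'})\le0.42$ for every edge $qq'$;
\item[(iii)] every $P_q$ lies in $\cF_R$.
\end{enumerate}
Then $R\ge c_1\kappa(m)$.
\end{lemma}
\begin{proof}
For $x\in B$, round each coordinate of $ax$ up or down, independently and without bias, to get a random point $q\in\Gamma$. Put $G(x)=\E P_q$. This function is continuous. Any two possible values of $q$ are equal or adjacent, so (ii) and (iii) put $G(x)$ within $0.42$ of a member of $\cF_R$.

By (i), $G(x)$ gives mass at least $0.99$ to $\{y:x_y\ge\max_zx_z-1/4-2/a\}$. Likewise $G(-x)$ gives mass at least $0.99$ to $\{y:x_y\le\min_zx_z+1/4+2/a\}$. For $x\in\partial B$ these sets are disjoint, because $a>8$. Hence $\TV(G(x),G(-x))\ge0.98$, and Lemma~\ref{lem:topology} applies.
\end{proof}

To verify (ii) we will use that, for both noises,
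\begin{equation}\label{eq:close}
\norm{v-v'}\le1\quad\Longrightarrow\quad\TV(F(v),F(v'))\le0.4 .
\end{equation}
For Gaussian noise, the distance between $v+Z$ and $v'+Z$ is at most $1/\sqrt{2\pi}$. For Laplace noise, the $i$th coordinates can be coupled to agree with probability $e^{-|v_i-v_i'|/2}$, so the distance is at most $1-e^{-1/2}$.

\subsection{From the Grid to Datasets}
Datasets with equal scores may have very different output laws. We construct a selection problem in which this cannot help.

Index the records by the edges of $\Gamma$, so that $N=|E|$. For $w,w'\in\cX^E$, let $\diff(w,w')\subseteq E$ be the set of positions where they differ. A \emph{lift} consists of a finite set $\cX$, a subset $\mathcal W\subseteq\cX^E$ and a surjection $\pi:\mathcal W\to\Gamma$ such that
\begin{equation}\label{eq:lift}
\text{for all $w,w'\in\mathcal W$, the vertices $\pi(w)$ and $\pi(w')$ are connected in the graph $(\Gamma,\diff(w,w'))$.}
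\end{equation}
An \emph{embedding} of one lift in another is a map that preserves $\pi$ and $\diff$.

Our starting lift $\mathcal W_0$ has $\cX=\{0,1\}$, so its elements are sets of edges. It consists of the sets $w$ whose set of odd-degree vertices is $\{0\}\triangle\{q\}$ for some $q\in\Gamma$, and we put $\pi(w)=q$. The set of odd-degree vertices of $\diff(w,w')=w\triangle w'$ is $\{\pi(w)\}\triangle\{\pi(w')\}$. Each component of a graph has an even number of odd-degree vertices, so~\eqref{eq:lift} holds. The edge set $w_q$ of a shortest path from $0$ to $q$ satisfies $\pi(w_q)=q$ and $|w_q|\le a$.

\begin{lemma}\label{lem:lift}
For every number of colors $r$ there is a lift $\mathcal W$ with the following property. For every $r$-coloring of $\mathcal W$, there is an embedding $\iota:\mathcal W_0\to\mathcal W$ such that the color of $\iota(w)$ depends only on $\pi(w)$.
\end{lemma}
\begin{proof}
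We first treat one vertex $q$. Given a lift $(\cX,\mathcal W,\pi)$, let $\mathcal U=\pi^{-1}(q)$. Let $t$ be the length given by Fact~\ref{fact:hj} for the alphabet $\mathcal U$ and $r$ colors. Regard a word $\mathbf w=(w^1,\dots,w^t)\in\mathcal W^t$ as a dataset over $\cX^t$, whose record at position $e$ is $(w^1_e,\dots,w^t_e)$. Then
\[
\diff(\mathbf w,\mathbf z)=\bigcup_j\diff(w^j,z^j).
\]
Let $\mathcal W'$ consist of the words in which all letters outside $\mathcal U$ have the same image under $\pi$. Let $\pi'(\mathbf w)$ be that image, or $q$ if all letters lie in $\mathcal U$.

We check~\eqref{eq:lift}. Let $u=\pi'(\mathbf w)$ and $u'=\pi'(\mathbf z)$, and consider connectivity in $(\Gamma,\diff(\mathbf w,\mathbf z))$. There is a $j$ with $\pi(w^j)=u$, and $\pi(z^j)\in\{u',q\}$. So $u$ is connected to $u'$ or to $q$. By symmetry, $u'$ is connected to $u$ or to $q$. In every case $u$ is connected to $u'$.

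Now color $\mathcal W'$. Its subset $\mathcal U^t$ contains a monochromatic combinatorial line. Map each $w\in\mathcal W$ to the word that has $w$ in the variable positions of this line and has the fixed letters of the line elsewhere. This is an embedding of $\mathcal W$ in $\mathcal W'$, under which the image of $\pi^{-1}(q)$ is monochromatic.

Apply this construction once for each vertex of $\Gamma$, obtaining lifts $\mathcal W_0,\mathcal W_1,\dots,\mathcal W_{|\Gamma|}$. Given a coloring of the last one, choose the embeddings in reverse order, pulling the coloring back each time. Embeddings preserve $\pi$, so a fiber that has become monochromatic stays so. Their composition is the required $\iota$.
\end{proof}

\subsection{Lower Bounds in Theorem~\ref{thm:selection}}\label{app:finish}
For parts (a) and (b), put $a=\lfloor c_1\kappa(m)/(2\Delta)\rfloor$. Since $\Delta\le1$, we have $a>8$ for $m\ge m_0$. We assume that a configuration has error at most $a/4$, and verify (i)--(iii) of Lemma~\ref{lem:grid} with $R=a\Delta$. This is a contradiction, since $a\Delta<c_1\kappa(m)$.

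\paragraph{Part (a).}
Partition $\cS_m$ into finitely many cells of $\TV$ diameter at most $0.01$. Let $(\cX,\mathcal W,\pi)$ be the lift from Lemma~\ref{lem:lift}, with one color for each cell. Define scores on all of $\cX^E$ by
\[
q_y(D)=\min_{w\in\mathcal W}\big(\pi(w)_y+|\diff(D,w)|\big).
\]
They have sensitivity at most $1$. By~\eqref{eq:lift}, $\norm{\pi(w)-\pi(w')}_\infty\le|\diff(w,w')|$, so the score vector of each $w\in\mathcal W$ is $\pi(w)$. This selection problem does not depend on the configuration.

Given a configuration, color each $w\in\mathcal W$ by the cell that contains $F(h(w))$. Take the embedding $\iota$ of Lemma~\ref{lem:lift}, and put $P_q=F(h(\iota(w_q)))$.

Condition (i) holds because $\iota(w_q)$ has score vector $q$. Condition (iii) holds with center $h(\iota(\emptyset))$, because $\iota(w_q)$ and $\iota(\emptyset)$ differ in at most $a$ records. For (ii), let $e=qq'$ be an edge, and put $w'=w_q\triangle\{e\}$. Then $w'\in\mathcal W_0$ and $\pi(w')=q'$. The dataset $\iota(w')$ is adjacent to $\iota(w_q)$, so by~\eqref{eq:close} its output law is within $0.4$ of $P_q$. It has the same color as $\iota(w_{q'})$, so its output law is within $0.01$ of $P_{q'}$. Hence $\TV(P_q,P_{q'})\le0.41$.\qed

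\paragraph{Part (b).}
We have $N\ge2a$. Let $P_q$ be the output law on a corpus with counts $q+a\mathbf 1$. It is well defined because $h$ depends only on the counts.

Any two count vectors $k,k'\in\{0,\dots,N\}^m$ at $\ell_\infty$ distance $1$ come from adjacent corpora. Indeed, give $N-1$ common documents the counts $\min\{k_y,k'_y,N-1\}$, and let the last document supply the remainder. So $h$ changes by at most $\Delta$ along each edge of $\Gamma$. This gives (iii), with the center taken at $q=0$, and together with~\eqref{eq:close} it gives (ii). Condition (i) is the assumed accuracy.\qed

\paragraph{Part (c).}
Suppose that the error is at most $N/16$. For $x\in B$, draw a corpus $D$ in which each document contains word $y$ with probability $(1+x_y)/2$, all independently. Put $G(x)=\E F(h(D))$, which is a polynomial in $x$.

Since $N\ge C\ln m$, Hoeffding's inequality shows that all counts are within $N/16$ of their means with probability at least $0.999$. So $G(x)$ gives mass at least $0.989$ to $\{y:x_y\ge\max_zx_z-3/8\}$. On $\partial B$, the sets for $x$ and $-x$ are disjoint, and $\TV(G(x),G(-x))\ge0.978$.

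Put $v=\E h(D)$. The Efron--Stein inequality, summed over coordinates, gives $\E\norm{h(D)-v}_2^2\le N\Delta^2/2\le1/2$. For both noises, $\KL(v'+Z\,\|\,v+Z)\le\norm{v'-v}_2^2/2$. Pinsker's inequality then gives
\[
\TV(G(x),F(v))\le\tfrac12\,\E\norm{h(D)-v}_2<0.36 .
\]
By convexity of the norm, $F(v)\in\cF_{N\Delta}$. Lemma~\ref{lem:topology} yields $N\Delta\ge c_1\kappa(m)$, which contradicts the hypothesis when $c<c_1$.\qed

\paragraph{Proof for Remark~\ref{rem:seeds}.}
Concatenate the $K$ statistics, and let $g$ make the random choice of a block. This configuration has the same output laws. Its sensitivity is $\Delta'=\sqrt K\Delta$ for Gaussian noise and $\Delta'=K\Delta$ for Laplace noise. Output laws on adjacent datasets are still within $0.4$, by~\eqref{eq:close} applied to each block. The proofs of (a) and (b) therefore go through with $a=\lfloor c_1\kappa(m)/(2\Delta')\rfloor$ and $R=a\Delta'$, provided that $a>8$.\qed

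\section{Some Useful Theorems}\label{app:facts}
\begin{fact}[Gaussian entropy contraction; \cite{gross} and {\cite[Chapter~5]{bgl}}]\label{fact:ou}
Let $X$ be a random vector in $\R^n$, let $Z$ be an independent standard Gaussian vector, and let $0\le\rho\le1$. Then $\KL(\rho X+\sqrt{1-\rho^2}\,Z\,\|\,Z)\le\rho^2\,\KL(X\,\|\,Z)$, where each vector stands for its law.
\end{fact}

\begin{fact}[Borsuk's theorem; {\cite[Sections~3 and~4]{deimling}}]\label{fact:borsuk}
Let $B$ be a compact convex set with nonempty interior in a finite-dimensional normed space $\mathcal V$, with $B=-B$. Let $\Psi:B\to\mathcal V$ be continuous and odd, with $\norm\Psi\ge b>0$ on $\partial B$. Then the Brouwer degree of $\Psi$ at $0$ is odd. Since the degree is constant on each component of $\mathcal V\setminus\Psi(\partial B)$, the image $\Psi(B)$ contains the open ball of radius $b$ about $0$.
\end{fact}

\begin{fact}[Hales--Jewett theorem~\cite{hj}]\label{fact:hj}
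For every finite alphabet $\mathcal U$ and every $r$, there is a $t$ such that each $r$-coloring of $\mathcal U^t$ has a monochromatic combinatorial line. A line is the set of words obtained by placing one common letter, ranging over $\mathcal U$, in a nonempty set of positions, while the other positions hold fixed letters.
\end{fact}

\begin{fact}[Correlated sampling~\cite{kt}]\label{fact:correlated}
There is a random map $\sigma:\cS_m\to[m]$ such that, for all $p,p'\in\cS_m$, the value $\sigma(p)$ has law $p$ and $\Pp[\sigma(p)\ne\sigma(p')]\le2\TV(p,p')$.
\end{fact}

\end{document}
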